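# Identification of additive autoregressive models without smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how well the order of a non-linear autoregression can be identified when the autoregression function need not be smooth. For additive models with Gaussian errors, we test the hypothesis that the order is at most $p\geqslant2$, allowing arbitrary measurable components of at most linear growth. Against stable additive alternatives of bounded order with twice differentiable components, the minimax separation rate is $n^{-1/(2p)}$, up to a logarithmic factor. The lower bound already holds at a linear alternative. Without additivity the rate is no faster than $1/\log n$. We also propose a spline rule that consistently selects the lags of a stationary additive autoregression with square integrable components. It requires independent errors with a regular and complete density, such as the Gaussian, and a non-degenerate last component. No rule is consistent at this level of generality for non-additive autoregression, or for additive regression on exogenous variables.

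*Keywords*: Additive model; Instrumental variables; Lag selection; Minimax testing; Non-linear time series; Order determination; Splines

## 1. Introduction

A time series model cannot be fitted until its lags have been chosen, and the purpose of nonparametric lag selection is to make this choice without knowing the shape of the autoregression function. Cheng and Tong (1992), Tjøstheim and Auestad (1994) and Tschernig and Yang (2000) developed kernel criteria for this task. To avoid multivariate smoothing, Huang and Yang (2004) adopted the additive model of Chen and Tsay (1993) and proved that spline fitting with the Bayes information criterion (BIC) is consistent. Later work on additive models has mainly let the number of candidate variables grow; see Ravikumar *et al.* (2009) and Huang *et al.* (2010) for independent data, and Yang *et al.* (2018) and Zhou and Raskutti (2018) for time series.

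All these results assume smoothness. In Huang and Yang (2004), for example, the squared approximation error of the splines must be at most of the order of the variance. Without such a bound, an extra lag may improve the fit merely by making up for a poor approximation at the true lags. For independent data this difficulty is known to be fundamental. Shah and Peters (2020) showed that a universally valid test of conditional independence has no power, and Boeken *et al.* (2026) ruled out even pointwise consistency for finite precision tests. The positive results of Neykov *et al.* (2021) and Boeken *et al.* (2026) assume that certain conditional distributions are regular in the conditioning variable. In an autoregression of order 2 or more, those distributions involve the unknown function itself.

In this paper we determine what the absence of smoothness costs in an additive autoregression, and we show that additivity changes the answer qualitatively. Our main result concerns Gaussian errors, a null hypothesis of order $p\geqslant 2$ with measurable components of at most linear growth, and smooth stable alternatives of bounded order. A last lag of strength $\delta$ can be detected from about $\delta^{-2p}$ observations, and in general not from fewer. In particular, there are linear autoregressions with a partial autocorrelation of size $n^{-1/(2p)}$ at lag $p+1$, far outside the usual $n^{-1/2}$ bands, that cannot be reliably distinguished from additive models of order $p$. Without additivity, $\exp(c/\delta)$ observations may be needed. For square integrable functions, we give a consistent rule for additive autoregressions, under conditions on the error density and the last component, and we prove that none exists for non-additive ones.

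Several ingredients have precedents. Remote lags serve as instruments in the higher order Yule–Walker equations (Gersch, 1970), and determinants identify linear orders in the corner method (Beguin *et al.*, 1980). Completeness is the standard condition in nonparametric instrumental regression (Newey and Powell, 2003). Rapidly oscillating random functions were used for lower bounds by Ritov and Bickel (1990), and Shah and Peters (2020) hid information in the fine digits of a variable. Category arguments for tests appear in Dembo and Peres (1994) and Boeken *et al.* (2026). The main new devices are a Jacobian instrument that is orthogonal to every additive function of the first $p$ lags, and two constructions by which autoregressions of order $p$ imitate one of order $p+1$.

Section 2 gives the model and Section 3 constructs the instruments. The minimax rate is obtained in Section 4. Section 5 treats the selection of significant lags, and Section 6 contains the negative results for other models. The proofs are collected in Appendix A.

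## 2. The model

Let $\mathcal F_t$ be the $\sigma$-field generated by the series up to time $t$, and suppose that

$$Y_t=\mu(Y_{t-1},\ldots,Y_{t-q})+\varepsilon_t. \tag{1}$$

The errors are identically distributed with mean 0 and variance $\sigma^2$, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. We observe $Y_1,\ldots,Y_n$. The model is additive if

$$\mu(x)=\sum_{j=1}^q f_j(x_j). \tag{2}$$

*Definition 1.* Lag $j$ is significant if $\mu$ is not equal almost everywhere to a function that does not involve $x_j$. The set of significant lags is $s_0$, and the order is its largest element. The strength of lag $q$ is

$$\Delta(\mu)=\inf_H\left[\int_{[0,1]^q}\{\mu(x)-H(x_1,\ldots,x_{q-1})\}^2\,dx\right]^{1/2}.$$

In model (2), $\Delta(\mu)$ is the $L^2[0,1]$-distance of $f_q$ from the constants. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\ell=\log n$. Distances between probability laws are in total variation. The positive constants $c$ and $C$ may change from line to line.

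## 3. Remote lags as instruments

The following picture motivates our methods. Consider an additive model of order $p$. The fine scale parts of $f_1(Y_t),\ldots,f_p(Y_t)$ cannot be estimated, so they behave like noise. This noise is created at time $t$ and enters the next $p$ equations. The series therefore looks like a smooth autoregression with moving average errors of order $p-1$, and such errors create apparent dependence on further lags. However, the noise is almost uncorrelated with anything that occurred before it was created. Lags $p,p+1,\ldots$ can thus serve as instruments, provided that lag $p$ enters smoothly.

We need an instrument that is correlated with $Y_t$ but with no additive function of the first $p$ lags. Fix $q>p$ and write $x_l=Y_{t-p-l}$ for $l\geqslant0$. For $0\leqslant i\leqslant p$, the contribution of $x=(x_1,\ldots,x_q)$ to the equation for $Y_{t-p+i}$ in model (2) is

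$$\zeta_i(x)=\sum_{l=1}^{q-i}f_{i+l}(x_l). \tag{3}$$

For an integer $k\geqslant1$, put $u=(x_{q-p},\ldots,x_{q-1})$ and

$$\chi(u)=\prod_{l=q-p}^{q-1}\sin(k\pi x_l),\qquad D(x)=\frac1k\det\frac{\partial(\zeta_1,\ldots,\zeta_{p-1},\chi)}{\partial u}.$$

The instrument with index $\alpha=(q,k,\sigma,f_1,\ldots,f_q)$ is

$$w_t(\alpha)=\frac{I(x_1,\ldots,x_{2q}\in[0,1])\,D(x)\,\phi_{\sigma/\sqrt2}(x_0)}{\prod_{l=0}^{q}\phi_\sigma\{x_l-\mu(x_{l+1},\ldots,x_{l+q})\}}. \tag{4}$$

It is $\mathcal F_{t-p}$-measurable and involves the $f_j$ only on $[0,1]$. Let $I_t=I(x_{q+1},\ldots,x_{2q}\in[0,1])$ and $a_k=\int_0^1f_q(y)\cos(k\pi y)\,dy$.

*Lemma 1.* Suppose that model (2) holds with Gaussian errors and Lipschitz, twice continuously differentiable components. If $\alpha$ contains the true $q$, $\sigma$ and $f_j$, then, for all real $\omega$ and $1\leqslant j\leqslant p$,

$$E\{w_t(\alpha)\exp(\mathrm i\omega Y_{t-j})\mid\mathcal F_{t-p-q-1}\}=0,$$

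$$E\{w_t(\alpha)Y_t\mid\mathcal F_{t-p-q-1}\}=\pm\pi^pk^{p-1}a_k^p\,I_t,$$

where the sign depends only on $p$.

The last component enters the signal through its $p$th power. The next section shows that this loss cannot be avoided.

## 4. The minimax rate for testing the order

Fix integers $2\leqslant p<d$ and a constant $B\geqslant2$. In this section the errors are $N(0,\sigma^2)$, with unknown $\sigma\in[1/B,B]$.

The null hypothesis $\mathcal N$ consists of all laws under which $(Y_1,\ldots,Y_p)$ is arbitrary and

$$Y_t=\sum_{j=1}^pf_j(Y_{t-j})+\varepsilon_t,\qquad t>p,$$

for Borel functions with $|f_j(y)|\leqslant B(1+|y|)$. Continuity, stationarity and mixing are not assumed.

The alternative $\mathcal A(\delta)$ consists of the strictly stationary additive models of order $q\in\{p+1,\ldots,d\}$ whose components are twice continuously differentiable and satisfy

$$|f_j(0)|,\ \|f_j'\|_\infty,\ \|f_j''\|_\infty\leqslant B, \tag{5}$$

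$$|\mu(x)|\leqslant B+\tfrac34\max_j|x_j|,\qquad \Delta(\mu)\geqslant\delta. \tag{6}$$

Let $\mathcal I_n$ be the set of indices $\alpha$ with $p<q\leqslant d$, $k\leqslant n$, $\sigma\in[1/B,B]$ and components satisfying condition (5) on $[0,1]$. Let $\hat E$ denote the average over $3d<t\leqslant n$.

*Order test.* Reject $\mathcal N$ if $\max_{t\leqslant n}|Y_t|\leqslant\ell$ and some $\alpha\in\mathcal I_n$ satisfies both

$$\max_{1\leqslant j\leqslant p}\int_{-\ell}^{\ell}|\hat E\{w_t(\alpha)\exp(\mathrm i\omega Y_{t-j})\}|^2\,d\omega<\frac{\ell^2}{n} \tag{7}$$

and

$$|\hat E\{w_t(\alpha)Y_t\}|>\frac{\ell^4}{\sqrt n}. \tag{8}$$

*Theorem 1.*

(i) For large $n$, the order test has size at most $Cn^{1-\log n}$ on $\mathcal N$, where $C$ depends only on $p$, $d$ and $B$. Its power tends to 1 uniformly on $\mathcal A\{(\log n)^3n^{-1/(2p)}\}$.

(ii) There is a $c>0$ such that, for large $n$, every test $\psi$ satisfies

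$$\sup_{P\in\mathcal N}E_P(\psi)+\sup_{Q\in\mathcal A(cn^{-1/(2p)})}E_Q(1-\psi)\geqslant\tfrac34 .$$

This remains true when the null hypothesis is restricted to stationary models and the alternative to one suitably chosen linear autoregression of order $p+1$.

For comparison, the rate for detecting a twice differentiable signal in white noise is $n^{-4/9}$ (Ingster and Suslina, 2003). The rate in theorem 1 is slower for every $p\geqslant2$, and it deteriorates with the order although all the unknown functions are univariate. The test is designed to establish the rate. We have not optimized its logarithmic factors or its computation.

## 5. Selection of significant lags

We now estimate the whole set $s_0$. We assume neither an upper bound on the order nor a growth condition on the components.

Let $d_n=\lfloor\log n\rfloor$ and $R=\lceil n^{1/10}\rceil$. Divide the line into cells, consisting of $2R^2$ intervals of length $1/R$ that cover $[-R,R)$ and two half-lines. Let $\mathbb G$ be the space of splines of degree 0 on these cells. In this section $\hat E$ is the average over $2d_n<t\leqslant n$. For $s\subset\{1,\ldots,d_n\}$, consider fits

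$$g(t)=g_0+\sum_{j\in s}g_j(Y_{t-j}),\qquad g_0\in\mathbb R,\quad g_j\in\mathbb G,$$

and let $\mathrm{MSE}_s=\min_g\hat E\{Y_t-g(t)\}^2$.

List the finite dimensional rectangles with rational vertices as cylinder sets $A_1,A_2,\ldots$ in $\mathbb R^\infty$, in such a way that $A_l$ involves at most the first $l$ co-ordinates. With $p=\max s$, and $p=0$ for the empty set, define

$$z_{lt}=I\{(Y_{t-p-1},Y_{t-p-2},\ldots)\in A_l\},$$

$$\Lambda_s=1+\min_g\left(g_0^2+\sum_{j\in s}\hat E\{g_j(Y_{t-j})^2\}+\log(n)\sum_{l\leqslant d_n}l^{-2}\big(\hat E[z_{lt}\{Y_t-g(t)\}]\big)^2\right).$$

Both minimizations are linear least squares problems.

*Lag selection rule.* Arrange the subsets in increasing order of $\sum_{j\in s}2^j$, and let $\hat s$ be the first for which

$$\mathrm{MSE}_s-\mathrm{MSE}_{\{1,\ldots,d_n\}}\leqslant1/\Lambda_s. \tag{9}$$

The BIC tolerates a loss of fit that tends to 0 at a prescribed rate. Rule (9) tolerates a fixed loss for as long as the instruments are compatible with $s$, and so it needs no approximation rate.

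Let the order be $q\geqslant1$. We use the following assumptions.

(a) The series is a strictly stationary solution of equations (1) and (2), and $E\{f_j(Y_0)^2\}<\infty$ for all $j$.

(b) The errors have a positive density $\varphi$, and $\int|\varphi(y+h)-\varphi(y)|\,dy=O\{1/\log(1/h)\}$ as $h\downarrow0$.

(c) The support of the distribution of $f_q(Y_0)$ has a finite accumulation point.

(d) If $\int H(y)^2\varphi(y-m)\,dy<\infty$ and $\int H(y)\varphi(y-m)\,dy=0$ for all $m$ in a set with a finite accumulation point, then $H=0$ almost everywhere.

Assumption (c) concerns only the last component. It holds if $f_q$ is continuous and non-constant on some interval, and it fails if $f_q$ takes finitely many values. Gaussian errors satisfy (b). They also satisfy (d), because the second integral is then an entire function of $m$, and its vanishing forces the Fourier transform of $H\varphi$ to vanish.

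*Theorem 2.*

(i) Under assumptions (a)–(d), $P(\hat s=s_0)\to1$.

(ii) Under assumptions (a) and (b), if the distribution of $f_q(Y_0)$ has a non-zero absolutely continuous part, then $P(\max\hat s=q)\to1$.

The proof also gives $P(\hat s=\emptyset)\to1$ when $\mu$ is constant and (b) holds. Unlike the theorem of Huang and Yang (2004), theorem 2 involves no approximation rate, mixing rate or truncation to a compact set. Their theorem, on the other hand, allows heteroscedastic errors and exogenous variables.

## 6. Non-additive models and exogenous variables

Both the additive and the autoregressive structure are needed.

*Theorem 3.* Let $p\geqslant2$.

(i) There is a $c>0$ with the following property. For every small $\delta>0$ there is a stationary autoregression $Q$ of order $p+1$, with Gaussian errors, $\Delta(\mu)\geqslant\delta$, and $\mu$ and its partial derivatives of the first two orders bounded by 1, such that

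$$\sup_PE_P(\psi)+E_Q(1-\psi)\geqslant\tfrac34$$

for every test based on $n\leqslant\exp(c/\delta)$ observations. The supremum is over stationary autoregressions of order $p$ with $N(0,1)$ errors and $|\mu|\leqslant1$.

(ii) No estimator of the order is consistent at every stationary autoregression of order $p$ or $p+1$ with Gaussian errors and a square integrable autoregression function. This holds even within a class that is uniformly ergodic at a common geometric rate.

(iii) Consider independent copies of $(X_1,X_2,Y)$, where $X_1$ is uniform on $[0,1]$,

$$X_2=h(X_1)+\varepsilon',\qquad Y=f(X_1)+\beta X_2+\varepsilon,$$

$f,h\in L^2[0,1]$, and the errors are centred Gaussian with unknown variances, independent of each other and of $X_1$. No test of $\beta=0$ is consistent at every such model.

The failure in part (ii) is not caused by a degenerate last lag. In each model that we use, $\mu$ is a smooth non-constant function of its last argument on a half-line, for a set of positive measure of values of the other arguments. The classes in parts (ii) and (iii) contain unbounded functions, whereas part (i) uses only bounded ones.

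## Appendix A: Proofs

### A.1. Proof of lemma 1

The denominator in equation (4) is the conditional density of $(x_0,x)$ given $\mathcal F_{t-p-q-1}$. Hence

$$E\{w_tH(x_0,x)\mid\mathcal F_{t-p-q-1}\}=I_t\int_{\mathbb R}\int_{[0,1]^q}H(x_0,x)D(x)\phi_{\sigma/\sqrt2}(x_0)\,dx\,dx_0. \tag{10}$$

For $1\leqslant i\leqslant p$,

$$Y_{t-p+i}=\sum_{j<i}f_j(Y_{t-p+i-j})+f_i(x_0)+\zeta_i(x)+\varepsilon_{t-p+i}.$$

It follows that, for $1\leqslant j\leqslant p$, $E\{\exp(\mathrm i\omega Y_{t-j})\mid\mathcal F_{t-p}\}$ is a bounded continuous function of $(x_0,\zeta_1,\ldots,\zeta_{p-1})$. Similarly, $E(Y_t\mid\mathcal F_{t-p})$ is $\zeta_p$ plus a Lipschitz function of these variables.

Fix all the co-ordinates except $u$. Since $\chi$ vanishes on the boundary of $[0,1]^p$, Stokes's theorem for the form $H\chi\,d\zeta_1\wedge\cdots\wedge d\zeta_{p-1}$ gives

$$\int HD\,du=-\frac1k\int\chi\,\det\frac{\partial(\zeta_1,\ldots,\zeta_{p-1},H)}{\partial u}\,du$$

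for continuously differentiable $H$. If $H=K(\zeta_1,\ldots,\zeta_{p-1})$ with $K$ smooth, the determinant is 0. By uniform approximation, $\int HD\,du=0$ for continuous $K$ as well.

Now take $H=\zeta_p$. The entry $\partial\zeta_i/\partial x_l$ is 0 if $i+l>q$ and is $f_q'(x_l)$ if $i+l=q$. The determinant is therefore $\pm\prod_{l=q-p}^{q-1}f_q'(x_l)$. Since $\int_0^1\sin(k\pi y)f_q'(y)\,dy=-k\pi a_k$, we obtain $\int\zeta_pD\,du=\pm\pi^pk^{p-1}a_k^p$. Substitution in equation (10) proves both assertions.

### A.2. Proof of theorem 1, part (i)

Constants in this subsection depend only on $p$, $d$ and $B$. With $m=\mu(x)$, the instrument depends on $x_0$ through the factor

$$\frac{\phi_{\sigma/\sqrt2}(x_0)}{\phi_\sigma(x_0-m)}=\sqrt2\exp\left\{\frac{m^2}{\sigma^2}-\frac{(x_0+m)^2}{2\sigma^2}\right\}. \tag{11}$$

On the support of the instrument, $m$ and $D$ are bounded, and the other factors of the denominator are bounded away from 0. Thus $\|w(\alpha)\|_\infty\leqslant C$. For two indices with the same $(q,k)$,

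$$\|w(\alpha)-w(\tilde\alpha)\|_\infty\leqslant C\Big(|\sigma-\tilde\sigma|+\sum_j\|f_j-\tilde f_j\|_{C^1[0,1]}\Big).$$

The derivatives $f_j'$ are bounded and Lipschitz. So, for fixed $(q,k)$, the instruments have supremum norm $\eta$-entropy at most $C/\eta$ (van der Vaart and Wellner (1996), theorem 2.7.1). The same bound on the increments shows that the search over $\alpha$ can be restricted to a countable set, so that the test is measurable.

#### A.2.1. Size

Consider a member of $\mathcal N$ with components $g_j$ and error variance $\tau^2$. Let $h_j=g_jI_{[-\ell,\ell]}$, so that $\|h_j\|_2\leqslant C\ell^{3/2}$ in $L^2(\mathbb R)$. Write $h_j=h_j^{\rm L}+h_j^{\rm H}$, where $h_j^{\rm L}$ is obtained by restricting the Fourier transform of $h_j$ to $[-\ell,\ell]$. Both parts are bounded by $C\ell^2$. On the event $\max_t|Y_t|\leqslant\ell$,

$$\hat E(w_tY_t)=\hat E(w_t\varepsilon_t)+\sum_{j=1}^p\hat E\{w_th_j^{\rm L}(Y_{t-j})\}+\sum_{j=1}^p\hat E\{w_th_j^{\rm H}(Y_{t-j})\}. \tag{12}$$

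If condition (7) holds, Fourier inversion and the Cauchy–Schwarz inequality bound the first sum by $C\ell^{5/2}n^{-1/2}$.

The variable $w_th_j^{\rm H}(Y_{t-j})$ is $\mathcal F_{t-j}$-measurable. Its conditional mean given $\mathcal F_{t-j-1}$ has the form $\int h_j^{\rm H}(y)r(y)\,dy$. Here $r$ is a Gaussian curve of bounded height, whose width is bounded away from 0 and $\infty$. For $j<p$ this holds because $w_t$ is $\mathcal F_{t-j-1}$-measurable, and for $j=p$ it follows from equation (11). By Plancherel's identity, the conditional mean is at most $C\ell^{3/2}\exp(-c\ell^2)$ in absolute value, uniformly in $\alpha$.

After these means have been subtracted, each term of the last sum in equation (12) is an average of bounded martingale differences and is linear in $w$. By the Azuma–Hoeffding inequality, it is a process in $w$ with sub-Gaussian increments for the metric $C\ell^2n^{-1/2}\|w-\tilde w\|_\infty$. The same is true of $\hat E(w_t\varepsilon_t)$, by conditioning in the Gaussian moment-generating function.

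Dudley's inequality states that, with probability at least $1-2\exp(-v^2)$, the oscillation of such a process is at most a constant times the sum of its entropy integral and $v$ times its diameter (Vershynin (2018), theorem 8.1.6). The entropy integral converges, because $\int_0^1\eta^{-1/2}d\eta<\infty$. Adjoin $w=0$, take $v=\ell$ and use a union bound over the at most $dn$ pairs $(q,k)$. With probability at least $1-Cn\exp(-\ell^2)$, all the martingale terms are at most $C\ell^3n^{-1/2}$, simultaneously for all $\alpha$. On this event, for large $n$, equation (12) shows that the test cannot reject.

#### A.2.2. Power

Consider a member of $\mathcal A(\delta)$ with $\delta=\ell^3n^{-1/(2p)}$. All the bounds below are uniform over this class. Put $\varrho=(3/4)^{1/d}$ and

$$Z_t=\sum_{i\geqslant0}\varrho^i(B+|\varepsilon_{t-i}|).$$

For $1\leqslant j\leqslant d$ we have $Z_t\geqslant B+|\varepsilon_t|+\frac34Z_{t-j}$. Condition (6) then gives

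$$(|Y_t|-Z_t)^+\leqslant\tfrac34\max_{1\leqslant j\leqslant d}(|Y_{t-j}|-Z_{t-j})^+ .$$

By iteration and stationarity, $|Y_t|\leqslant Z_t$ almost surely. Thus $Y_t$ is uniformly sub-Gaussian, and $P(\max_{t\leqslant n}|Y_t|\leqslant\ell)\to1$.

We shall use the following fact. Adapted variables with bounded second moments and conditional mean 0 given $\mathcal F_{t-3d}$ are uncorrelated at distances of at least $3d$. Their average therefore has second moment $O(1/n)$.

The average of the $Z_t$ has bounded mean and variance $O(1/n)$. So, for a large constant $M$, with probability tending to 1 we have $Z_{t-p-2q-1}\leqslant M$ for at least half of the times $t$. At such times the state at $t-p-2q-1$ is bounded by $4M/3$, which gives $E(I_t\mid\mathcal F_{t-p-2q-1})\geqslant c$. By the preceding fact, $P\{\hat E(I_t)\geqslant c\}\to1$ for some $c>0$.

Parseval's identity, applied to $f_q$ and to $f_q'$, gives

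$$2\sum_{k\geqslant1}a_k^2\geqslant\delta^2,\qquad 2\pi^2\sum_{k\geqslant1}k^2a_k^2\leqslant B^2.$$

Hence $\sum_{k\leqslant n}a_k^2\geqslant\delta^2/4$ for large $n$, and some $k\leqslant n$ has $ka_k^2\geqslant\delta^2/(8\ell)$. Since $p\geqslant2$,

$$\gamma:=\pi^pk^{p-1}|a_k|^p\geqslant(\pi^2ka_k^2)^{p/2}\geqslant(\delta^2/\ell)^{p/2}\geqslant\ell^5n^{-1/2}.$$

Let $\alpha$ consist of this $k$ and the true parameters. By lemma 1, each integral in condition (7) has expectation $O(\ell/n)$, so that condition (7) fails with probability $O(1/\ell)$. Lemma 1 also gives

$$\hat E(w_tY_t)=\pm\gamma\hat E(I_t)+O_P(n^{-1/2}).$$

Thus condition (8) holds with probability tending to 1.

### A.3. Replacing latent noise by a rough function

Let $v$ be a random function of period 1 that takes independent $N(0,1)$ values on the $N$ cells $[i/N,(i+1)/N)$ of $[0,1)$. The Gaussian tail bound and Chebyshev's inequality show that, with probability at least $1-4/N$,

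$$\|v\|_\infty\leqslant2(\log N)^{1/2},\qquad\int_0^1v^2\leqslant2. \tag{13}$$

*Lemma 2.* Let $\tau\geqslant\frac12$ and

$$Y_t=\Phi(Y_{t-1},V_{t-1},\ldots,Y_{t-p},V_{t-p})+\tau e_t,\qquad p<t\leqslant m,$$

where the $V_t$ and $e_t$, $t>p$, are independent $N(0,1)$ variables, independent of $(Y_t,V_t)_{t\leqslant p}$. For $t\leqslant p$, suppose that $V_t$ is $N(0,1)$ and independent of $(Y_1,\ldots,Y_t,V_1,\ldots,V_{t-1})$, and that $Y_t$ modulo 1 has conditional density at most 2 given $Y_1,\ldots,Y_{t-1}$. Then $v$ and a series $Y'$ with the same first $p$ values can be constructed so that $P(Y'\neq Y)\leqslant m^2/N$ and, given $v$, $Y'$ is an autoregression with $N(0,\tau^2)$ errors and function

$$\Phi\{y_1,v(y_1),\ldots,y_p,v(y_p)\}.$$

*Proof.* Generate $Y'$ recursively with the same $e_t$. When $Y'_t$ modulo 1 enters a cell for the first time, give $v$ the value $V_t$ on that cell. Give fresh independent values to the cells that are never visited.

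Each value is independent of the choice of its cell and of the values assigned before it, so $v$ has the required law. By the same argument, conditionally on $(Y_t,V_t)_{t\leqslant p}$ and all the $e_t$, the cells that are unassigned at time $p$ receive independent $N(0,1)$ values. Hence $(v,Y_1,\ldots,Y_p)$ is independent of $(e_t)_{t>p}$, and $Y'$ has the stated conditional law.

The two series agree unless two of $Y_1,\ldots,Y_m$ fall in the same cell. A normal density with standard deviation $\tau$, reduced modulo 1, is at most $1+\phi_\tau(0)\leqslant2$. Each pair therefore shares a cell with probability at most $2/N$, which proves the lemma.

### A.4. Proof of theorem 1, part (ii)

Let $\theta=c_0n^{-1/(2p)}$, where $c_0\leqslant\frac16$ will be chosen small. With $L$ the lag operator, let $Q$ be the stationary Gaussian process

$$(1+\theta L)(1-L^p/2)Y_t=e_t,\qquad e_t\sim N(0,1).$$

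Its coefficients at lags $1$, $p$ and $p+1$ are $-\theta$, $\frac12$ and $\theta/2$. Thus $Q\in\mathcal A\{\theta/(4\sqrt3)\}$.

Put $\Theta(z)=\sum_{i=0}^{p-1}(-\theta z)^i$ and $\tau=1-2\theta$. On the unit circle, $|\Theta(z)|\geqslant\tau$. By the Fejér–Riesz theorem there are real $c_1,\ldots,c_p$ with

$$|\Theta(z)|^2=\tau^2+\Big|\sum_{j=1}^pc_jz^j\Big|^2,\qquad|z|=1.$$

Integration over the circle gives $\sum_jc_j^2\leqslant4\theta$. Let $\tilde Q$ be the stationary Gaussian process

$$Y_t=\tfrac12Y_{t-p}+\sum_{j=1}^pc_jV_{t-j}+\tau e_t,$$

where all the $V_t$ and $e_t$ are independent $N(0,1)$ variables. The ratio of the spectral densities of $\tilde Q$ and $Q$ is

$$|\Theta(z)(1+\theta z)|^2=|1-(-\theta z)^p|^2.$$

Hence the relative eigenvalues $\lambda_i$ of their $n\times n$ covariance matrices lie between $(1-\theta^p)^2$ and $(1+\theta^p)^2$. The Kullback–Leibler divergence for $n$ observations is

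$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\leqslant Cn\theta^{2p}=Cc_0^{2p}.$$

By Pinsker's inequality, we can choose $c_0$ so that the two laws are within $\frac18$ of each other.

Apply lemma 2 to $\tilde Q$, with $m=n+m_0$ and $N=100m^2$, where $m_0$ is a constant. The resulting model is additive of order at most $p$, with components

$$f_j(y)=c_jv(y)+\tfrac12y\,I(j=p).$$

On the event (13), $\|c_jv\|_\infty\leqslant4(\theta\log N)^{1/2}\leqslant1$ for large $n$, so the model belongs to $\mathcal N$.

It remains to pass to stationary versions. For such $v$, the $p$-step transition kernel of the state $(Y_t,\ldots,Y_{t-p+1})$ maps $U(x)=\sum_j|x_j|$ to a function at most $U/2+C$. Its density is bounded below on compact sets, uniformly in $v$ and $\theta$. By Harris's theorem (Hairer and Mattingly, 2011), there is a unique stationary law, and the distance from it after $m_0$ steps from $x$ is at most $C\{1+U(x)\}\exp(-cm_0)$, with uniform constants. The initial values have bounded first moments. So, for a large constant $m_0$, the law of the last $n$ observations under $\tilde Q$ is within $\frac18$ of a mixture of stationary members of $\mathcal N$.

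Thus the law of $n$ observations from $Q$ is within $\frac14$ of such a mixture, and the assertion follows.

### A.5. Proof of theorem 2

Assume (a) and (b). Every finite block of the series has a positive density. Let $\Pi$ be the law of $Y_0$, and let a bar denote conditional expectation under $\Pi$ given the cell. Approximation by continuous functions of compact support shows that $\bar f_j\to f_j$ in $L^2(\Pi)$. We need four lemmas.

*Lemma 3.* Let $\mathbb L_n$ be linear spaces of functions of $(Y_t,\ldots,Y_{t-2d_n})$, of dimension $O(n^{1/2})$. If $T$ is absolutely continuous with $\int|T'|<\infty$, then

$$\sup_{G\in\mathbb L_n}|\hat E\{T(G)\}-E\{T(G)\}|=o_P(1).$$

*Proof.* The state chain has a positive $q$-step transition density and an invariant law. It therefore converges in total variation from almost every state (Tierney (1994), theorem 1), so its coefficients of absolute regularity satisfy $\beta(k)\to0$.

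Split the times into residue classes modulo $k+2d_n$. By the coupling lemma of Berbee (1979), the blocks in each class can be replaced by independent copies, each differing from the original with probability at most $\beta(k)$. The sets $\{G>y\}$, for $G\in\mathbb L_n$ and $y\in\mathbb R$, have Vapnik–Chervonenkis dimension $O(n^{1/2})$. Their expected uniform deviation is thus at most

$$\beta(k)+C\{n^{-1/2}(k+2d_n)\}^{1/2}.$$

Let $n\to\infty$ and then $k\to\infty$, and use $T(G)=T(-\infty)+\int T'(y)I(G>y)\,dy$.

*Lemma 4.* Both $\mathrm{MSE}_{s_0}$ and $\mathrm{MSE}_{\{1,\ldots,d_n\}}$ tend to $\sigma^2$ in probability. If $s$ is fixed and $s_0\not\subset s$, then $\mathrm{MSE}_s\geqslant\sigma^2+c_s-o_P(1)$ for some $c_s>0$.

*Proof.* The upper bounds follow by using the fit with components $\bar f_j$. For the lower bounds, let $\mathcal G=\sigma(Y_{t-j},j\in s)$ for fixed $s$, and $\mathcal G=\mathcal F_{t-1}$ for the full set. Lemma 3 with $T(y)=\min(y^2,M)$ gives

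$$\mathrm{MSE}_s\geqslant E\Big(\inf_{b\in\mathbb R}E[\min\{(Y_t-b)^2,M\}\mid\mathcal G]\Big)-o_P(1).$$

As $M\to\infty$ the minimizing values of $b$ remain bounded, so by Fatou's lemma the infimum increases to $\mathrm{var}(Y_t\mid\mathcal G)$. The expectation of this limit is $\sigma^2+E\{\mathrm{var}(\mu\mid\mathcal G)\}$. As the joint density is positive, the last term is positive when $s_0\not\subset s$.

*Lemma 5.* $\Lambda_{s_0}=O_P(1)$.

*Proof.* Let $\xi\in[0,1]$ be $\mathcal F_{-1}$-measurable, and put $r(Y_0)=E(\xi\mid Y_0)$. With $m=E(Y_0\mid\mathcal F_{-1})$, we have $r=\rho_\xi/\rho_1$, where $\rho_\xi(y)=E\{\xi\varphi(y-m)\}$ and $\rho_1$ is the density of $\Pi$. Let $\mathsf A$ denote Lebesgue averaging over the bounded cells. By (b), uniformly in $\xi$,

$$\int_{-R}^R|\rho_\xi-\mathsf A\rho_\xi|\leqslant2\sup_{|h|\leqslant1/R}\int|\varphi(y+h)-\varphi(y)|\,dy=O(1/\ell).$$

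On these cells $\bar r=\mathsf A\rho_\xi/\mathsf A\rho_1\in[0,1]$, so that

$$|r-\bar r|\rho_1\leqslant|\rho_\xi-\mathsf A\rho_\xi|+|\rho_1-\mathsf A\rho_1|.$$

The two half-lines have probability $O(R^{-2})$. Hence $E(r-\bar r)^2\leqslant E|r-\bar r|=O(1/\ell)$. For $u_j=f_j-\bar f_j$ it follows that

$$|E\{\xi u_j(Y_0)\}|=|E\{(r-\bar r)u_j\}|=O(\ell^{-1/2}).$$

Taking for $\xi$ the indicators of the two signs of $E\{u_j(Y_0)\mid\mathcal F_{-1}\}$, we obtain

$$E|E\{u_j(Y_0)\mid\mathcal F_{-1}\}|=O(\ell^{-1/2}). \tag{14}$$

Use the fit with components $\bar f_j$ in the definition of $\Lambda_{s_0}$, absorbing any constant components in $g_0$. The norm terms have bounded expectation, and the residual is $\varepsilon_t+\sum_{j\in s_0}u_j(Y_{t-j})$. Each $z_{lt}$ is $\mathcal F_{t-j-1}$-measurable for $j\in s_0$. So the $l$th empirical moment is the sum of martingale averages, with second moments $O(1/n)$ uniformly in $l$, and a term bounded by

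$$\sum_{j\in s_0}\hat E|E\{u_j(Y_{t-j})\mid\mathcal F_{t-j-1}\}|.$$

This bound does not depend on $l$ and is $O_P(\ell^{-1/2})$ by equation (14). Since $\sum_ll^{-2}<\infty$, the lemma follows.

*Lemma 6.* Fix $s$ and let $p=\max s$. Suppose that no $g$ with components in $L^2(\Pi)$ and lags in $s$ satisfies

$$E\{Y_t-g(t)\mid\mathcal F_{t-p-1}\}=0. \tag{15}$$

Then $\Lambda_s\to\infty$ in probability.

*Proof.* Fix $K$. The ball $g_0^2+\sum_j\int g_j^2\,d\Pi\leqslant K$ is weakly compact. The functions

$$S_M(g)=\sum_{l\leqslant M}l^{-2}\big(E[z_{lt}\{Y_t-g(t)\}]\big)^2$$

are weakly continuous and increase with $M$. At each $g$, one of them is positive. Hence there are $M$ and $c>0$ such that $S_M\geqslant c$ on the ball.

Let $g$ be a spline fit with $g_0^2+\sum_j\hat E\{g_j(Y_{t-j})^2\}\leqslant K$. Write $\hat\Pi_j$ for the empirical law of $Y_{t-j}$. On each cell $J$, set

$$\tilde g_j=g_j\min\{1,\hat\Pi_j(J)/\Pi(J)\},$$

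and let $\tilde g_0=g_0$. Then $\tilde g$ lies in the ball. For $l\leqslant M$, put

$$b_J=\hat E\{z_{lt}I(Y_{t-j}\in J)\}-E\{z_{lt}I(Y_{t-j}\in J)\}\min\{1,\hat\Pi_j(J)/\Pi(J)\}.$$

Both terms lie in $[0,\hat\Pi_j(J)]$, so $|b_J|\leqslant\hat\Pi_j(J)$. Apply lemma 3 to the spaces $\{z_{lt}H(Y_{t-j}):H\in\mathbb G\}$ and $\{H(Y_{t-j}):H\in\mathbb G\}$, with $T$ the truncation to $[-1,1]$. This gives $\sum_J|b_J|=o_P(1)$. By the Cauchy–Schwarz inequality, with $\tilde g$ held fixed in the expectation,

$$|\hat E\{z_{lt}g_j(Y_{t-j})\}-E\{z_{lt}\tilde g_j(Y_{t-j})\}|\leqslant\Big(K\sum_J|b_J|\Big)^{1/2}=o_P(1).$$

The terms in $Y_t$ and $g_0$ converge by the ergodic theorem. Uniformly over such $g$, the last term in the definition of $\Lambda_s$ is therefore at least $\ell\{c-o_P(1)\}$. Thus $P(\Lambda_s\leqslant K)\to0$.

#### A.5.1. Reduction to identification

By lemmas 4 and 5, $s_0$ satisfies inequality (9) with probability tending to 1. Only finitely many sets precede $s_0$, and each has $p\leqslant q$ and $s_0\not\subset s$. By lemmas 4 and 6, such a set is rejected with probability tending to 1 if equation (15) has no solution. For part (i) we verify this for all these sets. For part (ii) it suffices to treat those with $p<q$.

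Suppose that $g$ solves equation (15), and put $G=\mu-g$. This is a square integrable function of the state $(Y_{t-1},\ldots,Y_{t-q})$.

#### A.5.2. Part (i)

Equation (15) says that $\mathsf P^pG=0$, where $\mathsf P$ is the transition operator of the state chain,

$$\mathsf PH(x)=\int H(y,x_1,\ldots,x_{q-1})\,\varphi\Big\{y-\sum_{j<q}f_j(x_j)-f_q(x_q)\Big\}\,dy .$$

Let $H$ be square integrable with $\mathsf PH=0$. For almost every $(x_1,\ldots,x_{q-1})$, we have $\mathsf PH=0$ and $\mathsf P(H^2)<\infty$ for almost every $x_q$. The corresponding values of $f_q(x_q)$ include a dense subset of the support of $f_q(Y_0)$. By (c) they have a finite accumulation point, and (d) gives $H=0$.

Thus $\mathsf P$ is injective, and $G=0$. This implies that $s_0\subset s$, which is a contradiction.

#### A.5.3. Part (ii)

Let $p<q$ and use the notation (3). The law of $(Y_{t-p},\ldots,Y_{t-1})$ given $\mathcal F_{t-p-1}$ depends only on $(\zeta_0,\ldots,\zeta_{p-1})$. So equation (15) takes the form

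$$K(\zeta_0,\ldots,\zeta_{p-1})=\zeta_p\quad\text{for almost every }x,$$

with $K$ a Borel function. If $p=0$, this makes $f_q$ constant, which is excluded.

Let $p\geqslant1$. By hypothesis there is an absolutely continuous law $\nu$ under which $f_q$ has an absolutely continuous distribution. Fix $x_1,\ldots,x_{q-p}$, and hence $\zeta_p$, outside a null set. Draw $x_{q-p+1},\ldots,x_q$ independently from $\nu$. Each $\zeta_i$ is $f_q(x_{q-i})$ plus a function of co-ordinates of smaller index. Successive conditioning shows that $(\zeta_{p-1},\ldots,\zeta_0)$ has a density. Therefore the level set $\{K=\zeta_p\}$ has positive Lebesgue measure.

A function has at most countably many level sets of positive measure. Hence $\zeta_p$ takes only countably many values outside a null set. By Fubini's theorem the same is true of $f_q$, which is a contradiction. This completes the proof of theorem 2.

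### A.6. Proof of theorem 3

Let $\mathbb X$ be the space of Borel functions $F(y_1,y_2)$, identified up to null sets, that do not depend on $y_2$ in the region $y_2>1$ and have finite norm

$$\|F\|=\inf\{\|u\|_{L^2[0,1]}:u\geqslant0\text{ has period 1, }|F(y_1,y_2)|\leqslant u(y_1)+u(y_2)\text{ almost everywhere}\}.$$

Absolutely summable series converge almost everywhere and in norm, so $\mathbb X$ is a Banach space. Put $\kappa=1/\{20(p+1)^{1/2}\}$. For $\|F\|<\kappa/3$, let $P_F$ be the autoregression with $N(0,1)$ errors and function

$$\mu_F(y_1,\ldots,y_p)=\kappa\sin(y_p)+F(y_1,y_2).$$

Fix a smooth function $b$ with values in $[0,1]$ that is positive exactly on $(\frac12,1)\times(0,\frac12)$. For $0<a<\kappa/6$, put $\lambda=a^2/(1+a^2)$. Let $Q_{F,a}$ be the autoregression with $N(0,1+a^2)$ errors and function

$$\mu_F(y_1,\ldots,y_p)+\lambda\,b(y_1,y_2)\{y_1-\mu_F(y_2,\ldots,y_{p+1})\}. \tag{16}$$

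By considering the region in which the last argument exceeds 1, we see that $P_F$ has order exactly $p$ and that $Q_{F,a}$ has order exactly $p+1$.

*Lemma 7.* Each of these models has a unique stationary version, under which its autoregression function is square integrable. From any initial state, the distance from stationarity after $m$ steps is at most $4^{-\lfloor m/(p+4)\rfloor}$. The stationary law $P_F^n$ of $n$ observations is continuous in $F$.

*Proof.* Start from any state at time 0. Each later observation modulo 1 has conditional density at most 2. For $t\geqslant3$, the $L^2$-norm of $F(Y_{t-1},Y_{t-2})$ is therefore at most $2\sqrt2\|F\|\leqslant\kappa$. For $t\geqslant4$, in either model, the conditional mean of $Y_t$ has $L^2$-norm at most $2\kappa+\lambda(1+2\kappa)\leqslant5\kappa$.

By the chain rule, the Kullback–Leibler divergence of $(Y_4,\ldots,Y_{p+4})$ from a vector of independent errors is at most $25(p+1)\kappa^2/2=\frac1{32}$. The distance between these laws is thus at most $\frac18$. Hence the $(p+4)$-step kernel contracts total variation by the factor $\frac14$, which proves the first two assertions.

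For continuity, start the chains for $F$ and $F'$ from the stationary law for $F$. Their divergence over $m+n$ steps is at most $4(m+n)\|F-F'\|^2$. Discard the first $m$ steps, let $F'\to F$ and then let $m\to\infty$.

*Lemma 8.* Suppose that $\|F\|+2a<\kappa/3$. For all $n$ and $\eta>0$, the stationary law $Q_{F,a}^n$ is within $\eta$ of a mixture of laws $P_{F'}^n$ with

$$\|F'-F\|\leqslant2a,\qquad\|F'-F\|_\infty\leqslant Ca\{\log(n+1)\}^{1/2},$$

where $C$ depends only on $p$ and $\eta$.

*Proof.* Let $Y_1,\ldots,Y_p$ and all the $V_t$ and $e_t$ be independent $N(0,1)$ variables. For $t>p$, put $b_t=b(Y_{t-1},Y_{t-2})$ and

$$Y_t=\mu_F(Y_{t-1},\ldots,Y_{t-p})+ab_tV_{t-2}+a\Big(1-\frac{b_t^2}{1+a^2}\Big)^{1/2}V_{t-1}+e_t. \tag{17}$$

We claim that, for $t\geqslant p+2$, the law of $Y_t$ given $Y_1,\ldots,Y_{t-1}$ is exactly that prescribed by $Q_{F,a}$. This is clear if $b_t=0$. If $b_t\neq0$, then $Y_{t-2}<\frac12$ and so $b_{t-1}=0$. Consequently

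$$r:=Y_{t-1}-\mu_F(Y_{t-2},\ldots,Y_{t-p-1})=aV_{t-2}+e_{t-1}.$$

The pair $(V_{t-2},e_{t-1})$ is independent of $Y_1,\ldots,Y_{t-2}$. Given $Y_1,\ldots,Y_{t-1}$, the variable $V_{t-2}$ is therefore normal with mean $ar/(1+a^2)$ and variance $1/(1+a^2)$. The variables $V_{t-1}$ and $e_t$ are independent of all these quantities. So $Y_t$ is conditionally normal with mean (16) and variance

$$\frac{a^2b_t^2}{1+a^2}+a^2\Big(1-\frac{b_t^2}{1+a^2}\Big)+1=1+a^2,$$

as claimed.

Apply lemma 2 to equation (17), with $m=n+m_0$ and $N=\lceil10m^2/\eta\rceil$. The resulting autoregression function is $\mu_{F'}$, where

$$F'-F=a\,b(y_1,y_2)\,v(y_2)+a\Big\{1-\frac{b(y_1,y_2)^2}{1+a^2}\Big\}^{1/2}v(y_1).$$

This difference belongs to $\mathbb X$ and satisfies both bounds on the event (13). Discard the first $m_0$ observations. By lemma 7, $m_0$ can be chosen, depending only on $p$ and $\eta$, so that the remaining observations are within $\eta/4$ of stationarity under $Q_{F,a}$ and under every such $P_{F'}$. The coupling and the restriction to the event (13) together cost at most $\eta/2$.

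#### A.6.1. Part (i)

Take $F=0$. The function (16) is then smooth and, for small $a$, it and its partial derivatives of the first two orders are bounded by 1. It depends on its last argument only through $-\lambda\kappa\,b(y_1,y_2)\sin(y_{p+1})$, so its strength is a positive constant times $\lambda$. Choose $a$ to make the strength equal to $\delta$; then $a^2\leqslant C\delta$.

Apply lemma 8 with $\eta=\frac14$. If $n\leqslant\exp(c/\delta)$, with $c$ and $\delta$ small, every $F'$ in the mixture has $\|F'\|_\infty\leqslant\frac12$ and hence $|\mu_{F'}|\leqslant1$. The assertion follows.

#### A.6.2. Part (ii)

A consistent estimator of the order would give tests $\psi_n$ whose expectations tend to 0 under every $P_F$ and to 1 under every $Q_{F,a}$. The sets

$$\mathcal C_k=\{F:\|F\|<\kappa/3,\ E_{P_F}(\psi_n)\leqslant\tfrac14\text{ for all }n\geqslant k\}$$

would cover an open ball of $\mathbb X$, and they are relatively closed by lemma 7. By Baire's theorem, some $\mathcal C_k$ contains a ball $\{F':\|F'-F\|\leqslant2a\}$ with $a>0$ and $\|F\|+2a<\kappa/3$. Lemma 8 with $\eta=\frac14$ gives $E_{Q_{F,a}}(\psi_n)\leqslant\frac12$ for all $n\geqslant k$, which is a contradiction.

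#### A.6.3. Part (iii)

Index the models with $\beta=0$ and unit error variances by $(f,h)\in L^2[0,1]\times L^2[0,1]$. By Pinsker's inequality, the law of $n$ observations is continuous in $(f,h)$. If a consistent test existed, Baire's theorem would give a $k$ and a ball, with centre $(f,h)$ say, on which the rejection probability is at most $\frac14$ for all $n\geqslant k$.

Fix $a>0$ so small that $(f+av,h+av)$ lies in this ball on the event (13). For fixed $n$ and $N\to\infty$, the values of $X_1$ fall in distinct cells with probability tending to 1. The mixture over $v$ therefore converges to the law of $n$ independent copies of

$$X_2=h(X_1)+aV+e',\qquad Y=f(X_1)+aV+e,$$

where $V$, $e$ and $e'$ are independent $N(0,1)$ variables, independent of $X_1$. Gaussian conditioning gives

$$Y=(f-\lambda h)(X_1)+\lambda X_2+\varepsilon,\qquad\lambda=a^2/(1+a^2),$$

with $\varepsilon\sim N(0,1+\lambda)$ independent of $(X_1,X_2)$. This is a fixed model with $\beta\neq0$ at which the rejection probability is at most $\frac14$ for all $n\geqslant k$. This contradiction completes the proof.

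## References

Beguin, J.-M., Gouriéroux, C. and Monfort, A. (1980) Identification of a mixed autoregressive-moving average process: the corner method. In *Time Series* (ed. O. D. Anderson), pp. 423–436. Amsterdam: North-Holland.

Berbee, H. C. P. (1979) *Random Walks with Stationary Increments and Renewal Theory*. Amsterdam: Mathematisch Centrum.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026) Topological criteria for hypothesis testing with finite-precision measurements. *Preprint arXiv:2601.13946*.

Chen, R. and Tsay, R. S. (1993) Nonlinear additive ARX models. *J. Am. Statist. Ass.*, **88**, 955–967.

Cheng, B. and Tong, H. (1992) On consistent nonparametric order determination and chaos (with discussion). *J. R. Statist. Soc.* B, **54**, 427–474.

Dembo, A. and Peres, Y. (1994) A topological criterion for hypothesis testing. *Ann. Statist.*, **22**, 106–117.

Gersch, W. (1970) Estimation of the autoregressive parameters of a mixed autoregressive moving-average time series. *IEEE Trans. Autom. Control*, **15**, 583–588.

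Hairer, M. and Mattingly, J. C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117. Basel: Birkhäuser.

Huang, J., Horowitz, J. L. and Wei, F. (2010) Variable selection in nonparametric additive models. *Ann. Statist.*, **38**, 2282–2313.

Huang, J. Z. and Yang, L. (2004) Identification of non-linear additive autoregressive models. *J. R. Statist. Soc.* B, **66**, 463–477.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-fit Testing under Gaussian Models*. New York: Springer.

Newey, W. K. and Powell, J. L. (2003) Instrumental variable estimation of nonparametric models. *Econometrica*, **71**, 1565–1578.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021) Minimax optimal conditional independence testing. *Ann. Statist.*, **49**, 2151–2177.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009) Sparse additive models. *J. R. Statist. Soc.* B, **71**, 1009–1030.

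Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models. *Ann. Statist.*, **18**, 925–938.

Shah, R. D. and Peters, J. (2020) The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, **48**, 1514–1538.

Tierney, L. (1994) Markov chains for exploring posterior distributions (with discussion). *Ann. Statist.*, **22**, 1701–1762.

Tjøstheim, D. and Auestad, B. (1994) Nonparametric identification of nonlinear time series: selecting significant lags. *J. Am. Statist. Ass.*, **89**, 1410–1419.

Tschernig, R. and Yang, L. (2000) Nonparametric lag selection for time series. *J. Time Ser. Anal.*, **21**, 457–487.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Vershynin, R. (2018) *High-dimensional Probability*. Cambridge: Cambridge University Press.

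Yang, Y., Yu, A. W., Wang, Z. and Zhao, T. (2018) Detecting nonlinear causality in multivariate time series with sparse additive models. *Preprint arXiv:1803.03919*.

Zhou, H. H. and Raskutti, G. (2018) Non-parametric sparse additive auto-regressive network models. *Preprint arXiv:1801.07644*.
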